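# The Finite Convergence Time of Distributed Linear Solvers on Each Bounded-Degree Minor-Free Network, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— On an acyclic network, Gaussian belief propagation (BP) solves a generalized diagonally dominant linear system exactly, in a number of iterations equal to the diameter. This paper asks how many iterations exact solution needs on a given loopy network. The graph is known in advance, local computation is unrestricted, and in each iteration a link carries one real number each way, a continuously differentiable function of the sender's information. We introduce a graph invariant $\Lambda$, the loop transport time. On every connected graph, every exact algorithm needs at least $\Lambda/2$ iterations. On every connected graph with $n$ nodes and maximum degree $\Delta$ that excludes a fixed minor, a randomized algorithm finds the exact solution with probability one in $(\Delta\log n)^{O(1)}\Lambda$ iterations. The optimal time is thus determined, up to polylogarithmic factors, for each individual planar or minor-free network of bounded degree. The algorithm also returns the exact marginal variances.**

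## I. Introduction

Many networked estimation problems reduce to a sparse system $Ax=b$ in which each node holds one equation and wants one unknown. For symmetric $A$, Gaussian BP finds the solution under diagonal dominance [3] and under walk-summability [4]. Zhang, Cai and Fu [1], [2] extended it to non-symmetric, generalized diagonally dominant systems. Their algorithm terminates after $d$ iterations on an acyclic graph of diameter $d$, which is optimal. On loopy graphs it converges asymptotically, and their simulations show it slowing down as loops are added. This raises the question of which loops delay every algorithm, and by how much.

Several lines of work bear on this question. Extrapolating a linear iteration, as in finite-time consensus [5], terminates after $O(n)$ iterations on any graph. Nested dissection [6] exploits small separators, but does not say where in the network its dense matrices should be stored or how they should travel. For approximate solution of symmetric Laplacian systems, [7] gives an almost optimal worst-case algorithm. The algorithm of [8] is almost optimal on each known network, in the sense of [9], and takes $d\,n^{o(1)}\log(1/\varepsilon)$ rounds for accuracy $\varepsilon$ on minor-free networks. For exact computation with real messages, Abelson [10] bounded two-party communication by the rank of a mixed Hessian of the computed function; see [12] for recent developments. Luo and Tsitsiklis [11] obtained a stronger bound for an entry of an inverse matrix, under a restriction on the protocols. None of these works determines the time for exact solution on a given loopy network.

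This paper does so, up to polylogarithmic factors, for bounded-degree networks that exclude a fixed minor, a class that includes bounded-degree planar networks. The answer is read from the matrix $K_{ij}=(A^{-1})_{ij}(A^{-1})_{ji}$, whose entries are walk-sums over round trips between $i$ and $j$. If a square submatrix $K[I,J]$ is generically nonsingular, an exact algorithm takes at least half the time needed to carry one token from each node of $I$ to a distinct node of $J$. Conversely, on these networks, Gaussian elimination can be arranged so that its communication is never much harder than such a transport. The result gives the network-by-network optimality of [8], [9] for exact solution, where the answer can be much larger than the diameter (Section IV).

The lower bound uses the moving cuts of [13], [14]. The algorithm is nested dissection along Räcke's hierarchy [15], with each dense matrix stored on a grid minor. Other borrowed ideas are credited where they are used.

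## II. Problem Formulation and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, diameter $d$ and maximum degree $\Delta$. A matrix $A$ is *supported on* $\mathcal G$ if $a_{ij}=0$ for distinct non-adjacent $i,j$. Node $i$ holds row $i$ of $A$ and $b_i$, and must find its entry of $x^*=A^{-1}b$. We call $A$ *generalized diagonally dominant* if $D^{-1}AD$ is strictly diagonally dominant, with positive diagonal, for some positive diagonal matrix $D$. All principal submatrices of such a matrix are invertible, and our algorithm uses no other property.

**Definition 1.** *In each iteration, every node sends one real number to each neighbor. An algorithm is exact on a set of systems if, on that set, each message and output is a fixed $C^1$ function of the node's data and the numbers it has received, and node $i$ outputs $x_i^*$. The finite convergence time $T(\mathcal G)$ is the least number of iterations of an algorithm that is exact on some nonempty open set of generalized diagonally dominant systems supported on $\mathcal G$.*

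The functions may depend on $\mathcal G$ in any way. Some regularity is needed, since otherwise one real number could encode the whole system. A program with a bounded number of arithmetic operations and comparisons follows a single branch on some open set, so it is covered.

Write $H=A^{-1}$ and $K_{ij}=H_{ij}H_{ji}$. Then $-K$ is the Hessian of $\log|\det A|$ with respect to the diagonal of $A$.

**Definition 2.** *Node sets $I,J$ of equal size form a loop pair if $\det K[I,J]\ne0$ for some invertible symmetric $A$ supported on $\mathcal G$. Put a token on each node of $I$, and let each edge carry one token per direction per iteration. The loop transport time $\Lambda=\Lambda(\mathcal G)$ is the least number of iterations that suffices, for every loop pair, to bring one token to each node of $J$, in any assignment.*

When $\mathcal G$ has no $K_h$ minor, $f\lesssim g$ means $f\le c_h(\Delta\log n)^{c}g$, where $c$ is absolute and $c_h$ depends only on $h$. Disjoint paths are node-disjoint.

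A *mesh* of order $w$ is the union of $w$ disjoint paths (rows) and $w$ disjoint paths (columns). Each row meets each column in a subpath, and rows and columns meet in the order of a square grid. We fix a node $z_{ij}$, called a *site*, in the intersection of row $i$ and column $j$. A mesh contracts to the $w\times w$ grid with one site in each branch set. *Cross* $i$ is the union of row $i$ and column $i$. Any two crosses meet, and each node or edge lies in at most two crosses. A single node is a mesh of order one.

We use four published results.

- **Meshes** [16]. A graph with no $K_h$ minor and treewidth $t$ has a grid minor, and hence a mesh, of order $\Omega_h(t+1)$.
- **Line embeddings** [17]. Every $n$-point metric admits a random 1-Lipschitz real function $\varphi$ with $\mathbb E|\varphi(u)-\varphi(v)|\ge\operatorname{dist}(u,v)/O(\log n)$ for all $u,v$.
- **Scheduling** [18]. Packets on given paths of length at most $L$, with at most $L$ paths on any edge, can be delivered in $O(L)$ iterations.
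- **Hierarchy** [15]. There is a recursive partition of $\mathcal V$ into *clusters*, with $O(\log n)$ levels and single nodes as leaves, and an integer $\alpha=(\log n)^{O(1)}$, such that every non-leaf cluster $P$ satisfies
$$\alpha|\delta U|\ge\min\{\pi_P(U),\pi_P(P\setminus U)\}\qquad\text{for all }U\subseteq P.\tag{1}$$
Here $\delta U$ is the set of edges between $U$ and $P\setminus U$. The weight $\pi_P(v)$ counts the edges at $v$ that leave the child of $P$ containing $v$.

Let $\partial P$ be the set of edges leaving $P$. Put $k_P=\pi_P(P)$, so that $k_P=\sum_S|\partial S|\ge|\partial P|$, the sum being over the children $S$ of $P$. For a leaf put $k_P=|\partial P|$. By (1), clusters are connected. By (1) and the max-flow min-cut theorem, supplies bounded by $\pi_P$ can be sent inside $P$ to any demands bounded by $\pi_P$ with the same total, with edge load at most $\alpha$.

## III. Main Result

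**Theorem 1.** *Let $\mathcal G$ be any connected graph. An algorithm that is exact on a nonempty open set of systems supported on $\mathcal G$, or on a nonempty open set of symmetric such systems, needs at least $\Lambda(\mathcal G)/2$ iterations.*

**Theorem 2.** *Let $\mathcal G$ be connected with no $K_h$ minor. There is an algorithm that uses rational operations and random real constants, takes $\lesssim\Lambda(\mathcal G)$ iterations, and has the following property. For every generalized diagonally dominant system supported on $\mathcal G$, with probability one, each node $i$ outputs $x_i^*$ and $(A^{-1})_{ii}$. Consequently*
$$\tfrac12\Lambda(\mathcal G)\le T(\mathcal G)\le c_h(\Delta\log n)^{c}\,\Lambda(\mathcal G).\tag{2}$$

On these networks, therefore, neither non-symmetry nor the exact marginal variances cost more than a factor $c_h(\Delta\log n)^c$ over the means of a symmetric model.

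### A. Distributed Algorithm

Each cluster $P$ has a *host*, a mesh $W_P$ inside $P$ of order $w_P\gtrsim k_P$, chosen in Lemma 4. The data of $P$ are stored with $\lesssim1$ numbers per site of its host. Let $B_P$ be the set of nodes of $P$ with a neighbor outside $P$. For a non-leaf cluster let $F_P$ be the union of the sets $B_S$ of its children. Below, $B=B_P$ and $C=F_P\setminus B_P$.

**Algorithm 1** (Elimination on Hosts)

**Initialization:** Each leaf $P=\{i\}$ sets $Z_P=a_{ii}$ and $y_P=b_i$.

**Upward loop:** Level by level, each non-leaf $P$ receives from each child $S$ the matrix $Z_S$, the vector $y_S$, and the entries $a_{ij}$ on the edges of $\partial S$ with $i\in S$. It forms the matrix $M$ on $F_P$ from the diagonal blocks $Z_S$ and the entries between different children. It stacks the $y_S$ into a vector $g$ and computes
$$Z_P=M_{BB}-M_{BC}M_{CC}^{-1}M_{CB},\qquad y_P=g_B-M_{BC}M_{CC}^{-1}g_C.\tag{3}$$

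**Downward loop:** Starting at the root, where $B$ is empty, each non-leaf $P$ takes $x_B^*$ and $H_{BB}$ from its parent and computes
$$\begin{aligned}x_C^*&=M_{CC}^{-1}(g_C-M_{CB}x_B^*),&H_{CB}&=-M_{CC}^{-1}M_{CB}H_{BB},\\ H_{BC}&=-H_{BB}M_{BC}M_{CC}^{-1},&H_{CC}&=M_{CC}^{-1}-H_{CB}M_{BC}M_{CC}^{-1}.\end{aligned}\tag{4}$$
It sends each child $S$ the parts of $x^*$ and $H$ indexed by $B_S$.

These are the standard formulas of nested dissection [6] and selected inversion [19]. By induction, $(Z_P,y_P)$ results from eliminating $P\setminus B_P$ in $(A_{PP},b_P)$. The block $M_{CC}$ is a Schur complement of a principal submatrix of $A$, so it is invertible. Eliminating the nodes outside $P$ changes only $M_{BB}$ and $g_B$, which gives (4).

The difficulty is to carry out these steps in $\lesssim\Lambda$ iterations. We first prove Theorem 1, and then show that the required communication reduces to transports between loop pairs.

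### B. Lower Bound for Arbitrary Graphs

**Lemma 1.** *Let $I,J$ be disjoint. Alice holds $p=(a_{ii},b_i)_{i\in I}$, Bob holds $q=(a_{jj},b_j)_{j\in J}$, and all other data are fixed. Suppose that, on an open set of inputs, they exchange $m$ real numbers given by $C^1$ functions, after which Alice outputs $x_I^*$ and Bob outputs $x_J^*$. Then $\operatorname{rank}K[I,J]\le m$ on that set.*

*Proof.* Regard each message as a function of its sender's input and the earlier messages. Let $N_t$ be the common kernel of the partial derivatives in $p$ of Alice's messages among the first $t$. Define $N_t'$ in the same way for Bob. By induction, $N_t\oplus N'_t$ is the kernel of the total derivative of the first $t$ messages. Note that $N_t$ is determined by $p$ and these messages.

Write a direction for Alice as $(\xi,\beta)$, where the diagonal matrix $\xi$ perturbs $A$ and $\beta$ perturbs $b$. Write a direction for Bob as $(\eta,\beta')$. The derivatives of $x_J^*$ in $p$ and of $x_I^*$ in $q$ are
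$$L(\xi,\beta)=H_{JI}(\beta-\xi x_I^*),\qquad L'(\eta,\beta')=H_{IJ}(\beta'-\eta x_J^*).$$
Put $U_t=L(N_t)$ and $U'_t=L'(N'_t)$. Then $U_0=\operatorname{im}H_{JI}$. Since Bob's output depends only on $q$ and the messages, $U_m=0$. Likewise $U'_m=0$.

The dimensions of all these spaces are locally constant on a dense open set. By lower semicontinuity of rank, it suffices to work at a point of that set.

Take $(\eta,\beta')\in N'_t$. By the constant rank theorem, $q$ can be moved along a curve with this initial velocity while $p$ and the first $t$ messages stay fixed. Along the curve $N_t$ is fixed and $L|_{N_t}$ has constant rank. Hence the derivative $\dot L$ maps the kernel of $L|_{N_t}$ into its image $U_t$. Direct differentiation gives
$$\dot L(\xi,\beta)=-H_{JJ}\,\eta\,L(\xi,\beta)-H_{JI}\,\xi\,L'(\eta,\beta').$$
Every $(\xi,\beta)\in N_m$ lies in that kernel. Using also the symmetric argument, we obtain
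$$H_{JI}\,\xi\,U'_t\subseteq U_t,\qquad H_{IJ}\,\eta\,U_t\subseteq U'_t\tag{5}$$
for all $t$, all $(\xi,\beta)\in N_m$ and all $(\eta,\beta')\in N'_m$.

Let $\Theta=H_{JI}\xi H_{IJ}\eta$. Each message leaves either $N_t$ or $N'_t$ unchanged, so $U_t=U_{t-1}$ or $U'_t=U'_{t-1}$. In both cases (5) gives $\Theta U_{t-1}\subseteq U_t$. As $\operatorname{im}\Theta\subseteq U_0$ and $U_m=0$, the matrix $\Theta$ is nilpotent. Therefore
$$0=\operatorname{tr}\Theta=\sum_{i\in I,\,j\in J}\xi_iK_{ij}\eta_j .$$
So $K[I,J]$ vanishes on a product of two subspaces whose codimensions sum to at most $m$. Its rank is at most $m$. ∎

*Proof of Theorem 1.* Let the algorithm take $T$ iterations, and let $(I,J)$ be a loop pair with $|I|=s$. The minor $\det K[I,J]$ is a nonzero rational function, on symmetric as well as on general matrices. Choose a system in the given open set where it does not vanish.

Form the time-expanded network on $\mathcal V\times\{0,\dots,2T\}$. It has arcs $(u,t-1)\to(v,t)$ of unit capacity for adjacent $u,v$, and of infinite capacity for $u=v$. It has unit sources on $I\times\{0\}$ and unit sinks on $J\times\{2T\}$. An integral flow of value $s$ is a transport in $2T$ iterations, so it suffices to show that every cut has capacity at least $s$.

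A finite cut is described by $\tau:\mathcal V\to\{0,\dots,2T+1\}$, where $(v,t)$ is on the source side exactly when $t\ge\tau(v)$. Put $I_0=\{v\in I:\tau(v)=0\}$ and $J_0=\{v\in J:\tau(v)=2T+1\}$. The capacity is
$$|I\setminus I_0|+|J\setminus J_0|+m,\qquad m=\sum_{\{u,v\}\in\mathcal E}\max\{|\tau(u)-\tau(v)|-1,\,0\}.$$

Give Alice the pairs $(a_{ii},b_i)$ on $I_0$, give Bob those on $J_0$, and freeze all other data. After iteration $t\le T$, Alice will know the states of the nodes with $\tau\le2T-t$, and Bob those with $\tau\ge t+1$. This holds for $t=0$.

In iteration $t$, Alice lacks a message on $\{u,v\}$ only if $2T-t+1$ lies strictly between $\tau(u)$ and $\tau(v)$. Bob lacks one only if $t$ does. In each case the other party knows the sender's state and supplies the message. They exchange $m$ numbers in all, and then know their outputs. Lemma 1 gives
$$m\ge\operatorname{rank}K[I_0,J_0]\ge s-|I\setminus I_0|-|J\setminus J_0|.\qquad∎$$

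### C. Wires and Light Demands

From now on $\mathcal G$ has no $K_h$ minor. A demand between pairs of nodes is *light* if it can be routed fractionally on paths of length $\lesssim\Lambda$ with edge loads $\lesssim\Lambda$. Averages of light demands are light, and so are sums of $\lesssim1$ of them. A light integer demand can be delivered in $\lesssim\Lambda$ iterations: sample a path for each packet, apply the Chernoff bound, and schedule by [18].

A *wiring* is a family of open curves, the wires, that may cross one another. Its *constraint graph* has a variable for each wire segment between crossings. Suppose segments $a,b,a',b'$ meet at a crossing in this cyclic order. The graph then has one more variable $c$, called a *cell*, and three equation vertices
$$c=a+b,\qquad c=b+a',\qquad c=a'+b',\tag{6}$$
each adjacent to its variables. This is a linear version of the planar crossover [20]. It is planar, with the four segments in order on the outer face, and it forces $a'=a$ and $b'=b$. The solutions therefore have one free value $y_i$ per wire, and a cell of wires $i,j$ has the value $y_i+y_j$.

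Suppose the constraint graph is a minor of $\mathcal G$. A *paired list* is a list of node pairs $(u_s,v_s)$ in which each pair lies either on one wire or in two cells of the same two wires. Each wire, and each pair of wires, is used at most once. Wirings in disjoint subgraphs together form one wiring.

**Lemma 2.** *For every sublist of a paired list, $(\{u_s\},\{v_s\})$ is a loop pair. The demand of one unit from each $u_s$ to $v_s$ is light.*

*Proof.* Let $D$ be the matrix of the equations, and let $M=\begin{pmatrix}0&D^T\\D&0\end{pmatrix}$. As $\varepsilon\to0$, the matrix $\varepsilon(M+\varepsilon I)^{-1}$ tends to the orthogonal projection onto $\ker M$. Its entry at two variables is the inner product of the linear forms that they define on $\ker D$.

Place each entry of $M+\varepsilon I$ on a corresponding node or edge of $\mathcal G$, and put $1$ on the diagonal outside the branch sets. Add $\sigma$ times the Laplacian of a spanning tree of each branch set. As $\sigma\to\infty$, the entry of the inverse at two nodes of branch sets tends to the corresponding entry of $(M+\varepsilon I)^{-1}$.

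Let $\ell_s$ be the form shared by $u_s$ and $v_s$. Taking the two limits in turn, $\varepsilon^2K_{u_sv_t}$ tends to $\langle\ell_s,\ell_t\rangle^2$. This is the Gram matrix of the squares $\ell_s^2$. The forms $y_i^2$ and $(y_i+y_j)^2$ are linearly independent, so the Gram matrix is positive definite. Its principal minors are nonzero, which proves the first claim. A single wire shows that $\Lambda\ge d$.

For the second claim we use duality, as in [14]. Let the list have $m$ pairs. Give the edges lengths $1+\lambda_e$, where $\lambda_e\ge0$ and $\sum_e\lambda_e=m$. Choose a 1-Lipschitz $\varphi$ with
$$\sum_s\operatorname{dist}(u_s,v_s)\le O(\log n)\sum_s|\varphi(u_s)-\varphi(v_s)|.$$
The pairs with $\varphi(u_s)>\varphi(v_s)$ form a loop pair. Its transport has total length at most $\Lambda m+2\Lambda m$. This length bounds the sum of their differences, whatever assignment the transport uses. The other pairs are treated alike, so $\sum_s\operatorname{dist}(u_s,v_s)=O(m\Lambda\log n)$.

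By the minimax theorem, some fractional routing has average path length and maximum load $O(\Lambda\log n)$. By Markov's inequality, half of the pairs send half of their flow on paths of length $O(\Lambda\log n)$. Double these flows, and repeat with the remaining pairs $O(\log n)$ times. ∎

The odd-even transposition network on $r$ wires realizes any permutation in $r$ stages. If all its switches are crossed, every two wires cross exactly once, and we call it a *reversal*. For an absolute constant $\gamma\ge1$, the constraint graph of any such network is a minor of the $\gamma r\times\gamma r$ grid. In a reversal with $r\ge2$, every grid point is within bounded distance of a cell. Inside a mesh we represent each cell by a site in its branch set.

**Lemma 3.** *Given disjoint meshes, each site $z$ has a random path of length $\lesssim\Lambda$ starting at $z$, with the following properties. The end of the path has the same distribution for all sites of one mesh. If $f_z(e)$ is the probability that the path uses $e$, then $\sum_zf_z(e)\lesssim\Lambda$, summing over all the meshes.*

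*Proof.* Call a demand local if each site exchanges $O(1)$ units with sites at bounded grid distance. A local demand splits into $O(1)$ families of disjoint wires, so it is light. This settles meshes of bounded order.

Divide each larger mesh into $4\times4$ equal square blocks, with a remainder of bounded width. Take two non-adjacent blocks in one row or column of blocks. Fill each with a reversal, and realize a uniformly random permutation of the wires between them. Pairing the two cells of each pair of wires gives a paired list. Averaging over the permutation shows that the following demand is light: each cell of the first block spreads one unit uniformly over the cells of the second.

Every block reaches one fixed block in a bounded number of such steps, with a common last step. Local demands connect the sites to the first step and each step to the next, and keep $O(1)$ units at each site. Concatenating the stages gives the paths. ∎

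Coupling the ends of two such paths joins any sites $z,z'$ of a mesh by a random path that uses $e$ with probability at most $f_z(e)+f_{z'}(e)$. Thus a demand within the meshes in which site $z$ sends and receives $m_z$ units in total has load at most
$$\sum_zm_zf_z(e).\tag{7}$$
When all $m_z\lesssim1$, the demand is light, and we call it a *shuffle*.

### D. Choice of the Hosts

A host must be well connected to the boundaries of the children of its cluster. We achieve this by deleting superfluous edges, an idea used for planar routing in [21].

**Lemma 4.** *Every non-leaf cluster $P$ contains a mesh of order $w=w_P\gtrsim k_P$ such that:*

*(a) $\alpha|\delta Y|+\pi_P(Y)\ge w/4$ whenever $Y\subseteq P$ contains a cross;*

*(b) supplies bounded by $\pi_P$, with total at most $w/4$, can be sent inside $P$ to any given set of at least $w/2$ diagonal sites, with at most one unit per site and edge load at most $2\alpha$.*

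*Moreover, (c) $P$ has a child $S$ with $|\partial S|\gtrsim k_P$.*

*Proof.* Write $\pi=\pi_P$, $k=k_P$ and $g(U)=\min\{\pi(U),\pi(P\setminus U)\}$. By (1), we can choose minimal capacities $c_e\in\{0,\dots,\alpha\}$ on the edges inside $P$ such that $c(\delta U)\ge g(U)$ for all $U$. By minimality, each edge of positive capacity crosses a cut with $c(\delta U)=g(U)$.

Let the edges of positive capacity form a graph of treewidth $t$. Some $t+1$ nodes split this graph into components of weight at most $k/2$. Summing the cut inequalities over the components gives $k\le2\alpha\Delta(t+1)$. So the graph contains a mesh of order $w\gtrsim k$. If $w=1$, take a node of positive weight, for which (a) is clear.

(a) Put $f(Y)=c(\delta Y)+\pi(Y)$. Suppose that some $Y$ contains a cross and has $f(Y)<w/4$, and take $Y$ minimal. Let $U$ be a cut with $c(\delta U)=g(U)$ that separates the ends of an edge of that cross. We have
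$$c(\delta(Y\setminus U))+c(\delta(U\setminus Y))\le c(\delta Y)+c(\delta U)$$
and
$$c(\delta(U\setminus Y))\ge g(U\setminus Y)\ge c(\delta U)-\pi(U\cap Y).$$
Together these give $f(Y\setminus U)\le f(Y)$. Replacing $U$ by its complement gives $f(Y\cap U)\le f(Y)$.

So fewer than $w/2$ mesh edges leave these two sets, and some cross uses none of them. That cross meets $Y$, so it lies in $Y\setminus U$ or in $Y\cap U$. Both are proper subsets of $Y$, a contradiction.

(b) Use supplies $\pi$, edge capacities $\alpha$, and unit sinks at the given sites. A cut with sink side $Y$ has capacity $\alpha|\delta Y|+\pi(Y)+j$, where $j$ counts the given sites outside $Y$. If this is below $w/4$, then at most $2|\delta Y|+j<w/2$ of the crosses through the given sites fail to lie in $Y$. So $Y$ contains a cross, contradicting (a). Hence there is a flow of value $w/4$. Scale it to the prescribed total, and use (1) to bring the prescribed supplies to its sources.

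(c) Let $j=\lceil16k/w\rceil\lesssim1$. If $w<j$, then $k\lesssim1$ and any child will do. Otherwise the mesh contains $j^2$ disjoint submeshes of order $s=\lfloor w/j\rfloor\gtrsim k$. One of them has at most $k/j^2\le s/8$ edges between different children. At least $3s/4$ of its crosses avoid these edges, and so lie in a single child $S$.

Thus $S$ meets at least $3s/4$ crosses of the whole mesh. If it contains one of them, (a) gives $(\alpha+1)|\partial S|\ge w/4$. If not, each of them uses an edge of $\partial S$, and $|\partial S|\ge3s/8$. ∎

Paths that reach a mesh may damage it on the way. The next lemma recovers a large undamaged part, in the spirit of the linkage lemma for clique minors in [22].

**Lemma 5.** *Let $W$ be a mesh of order $w$ in a graph $G'$. Let $Z$ be a set of $r$ nodes, $1\le r\le w/100$, joined by $r$ disjoint paths to diagonal sites. Then there is a submesh $W'$ with at least $w/4$ rows and $w/4$ columns, and at least $r/18$ disjoint paths from $Z$ to the ends of distinct rows on one side of $W'$. These paths meet $W'$ nowhere else.*

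*Proof.* If $|X|<w/2$, the crosses avoiding $X$ lie in one component of $G'-X$, the *core* of $X$. Call $X$ a *guard* if its core misses $Z$. Let $\rho$ be the least size of a guard. The set $Z$ is a guard, and a node lies on at most one given path and two crosses. Hence $r/3\le\rho\le r$.

Delete edges outside $W$ for as long as no smaller guard appears. In the resulting graph $G'$, choose a guard $X$ of size $\rho$ with minimal core $Y$.

We claim that every edge with an end in $Y$ belongs to $W$. If such an edge $e$ does not, then $G'-e$ has a guard $X_1$ with $|X_1|<\rho$ and core $Y_1$. Put
$$X_\cup=(X\cup X_1)\setminus(Y\cup Y_1),\qquad X_\cap=(X\cap X_1)\cup(X\cap Y_1)\cup(X_1\cap Y).$$
Then $|X_\cup|+|X_\cap|\le2\rho-1$. Both ends of $e$ lie in $Y\cup X$, so $X_\cup$ contains all outside neighbors of $Y\cup Y_1$ in $G'$. It is therefore a guard, and $|X_\cap|<\rho$.

In $G'-e$, the set $X_\cap$ contains all outside neighbors of $Y\cap Y_1$. It is too small to be a guard in $G'$, so $e$ has exactly one end $v$ in $Y\cap Y_1$. But then $X_\cap\cup\{v\}$ is a guard of size at most $\rho$ whose core lies in $Y\setminus\{v\}$. This contradiction proves the claim.

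Each node of $X$ has a neighbor in $Y$, so $X\subseteq W$. By symmetry, assume that at least half of $X$ lies on or to the left of the middle column. Call row $i$ and column $i$ *intact* if cross $i$ avoids $X$. They then lie in $Y$, and all but $2r$ indices are intact. Let $j$ be the first intact index with $j\ge2w/3$. Let $W'$ be the mesh formed by the intact rows and the intact columns from $j$ on. It has the required size.

A set of fewer than $\rho$ nodes is not a guard, so it does not separate $Z$ from column $j$. Menger's theorem gives $\rho$ disjoint paths from $Z$ to that column. Each contains exactly one node of $X$. Before that node the path avoids $Y$. After it, the path stays in $Y$ and hence in $W$.

Keep the paths whose node of $X$ is on or to the left of the middle column. Assign to each its own intact column $i$ strictly between the middle column and column $j$. There are at least $r$ such columns. Follow the path until it first meets column $i$, then follow column $i$ to row $i$, and then follow row $i$ to column $j$.

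This gives at least $\rho/2$ walks that meet $W'$ only at their distinct ends. Each node lies on at most three of them. By Menger's theorem, their union contains at least $\rho/6\ge r/18$ disjoint paths of the required kind. ∎

### E. Transfers Between Hosts

Put $\varepsilon_0=1/(400\gamma)$. Choose $\theta\lesssim1$, with $\theta\ge2$, so that $2(\alpha+1)k_P/\theta\le\varepsilon_0w_P$ for all $P$. A proper descendant $Q$ of $P$ is *small for* $P$ if $|\partial Q|\le k_P/\theta$ and every cluster $R$ strictly between them has $|\partial R|\ge|\partial Q|$.

**Lemma 6.** *Take disjoint clusters $P$. For each, take a family of descendants that are small for $P$, at most one inside each child. In $\lesssim\Lambda$ iterations, $|\partial Q|^2$ numbers can be moved between $W_Q$ and $W_P$, in either direction, for all these $Q$ at once.*

*Proof.* We describe the construction for one $P$. It takes place inside $P$, so the wirings for different $P$ combine.

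The boundary sizes $|\partial Q|$ sum to at most $k_P$. Split the family into $O(\theta)$ batches, each of total boundary size at most $2k_P/\theta$. Consider a batch with union $U$ and total boundary size $b$.

*Step 1: clearing the host.* Since $\alpha|\delta U|+\pi_P(U)\le(\alpha+1)b<w_P/4$, Lemma 4(a) shows that $U$ contains no cross of $W_P$. Hence at most $2b$ crosses meet $U$. The other crosses contain a mesh $W$ of order at least $w_P/2$ that is disjoint from $U$.

*Step 2: reaching the host.* Put one unit of flow on the inner end of each edge of each $\partial Q$. In every cluster $R$ between $Q$ and $P$, use (1) to spread this flow evenly over the inner ends of $\partial R$. This is possible because $|\partial Q|\le|\partial R|$. Finally use Lemma 4(b) to send all the flow to the diagonal sites of $W$.

The members of the batch lie in different children, so the edge load is $O(\alpha\log n)$ and the load at each node is $\lesssim1$. By Menger's theorem there are $\gtrsim b$ disjoint paths from $U$ to these sites. Shorten them so that each meets $U$ only in its first node. There are then at most $b$ of them.

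Apply Lemma 5 in the union of $W$ and these paths. The first nodes have degree one in this graph, so the new paths also meet $U$ only in their first nodes. We obtain $\gtrsim b$ disjoint paths to one side of a submesh of $W_P$. Let $r_Q\le|\partial Q|$ of them start in $Q$.

*Step 3: reaching the other hosts.* Consider a $Q$ with $r_Q\ge1$. If $\varepsilon_0w_Q<1$, then $r_Q\lesssim1$. In that case keep one path and extend it inside $Q$ to a site of $W_Q$.

Otherwise select $\min\{r_Q,\lfloor\varepsilon_0w_Q\rfloor\}\gtrsim r_Q$ of the starting nodes. Each has $\pi_Q\ge1$. Lemma 4(b), Menger's theorem and Lemma 5, applied inside $Q$, extend $\gtrsim r_Q$ of the paths disjointly to one side of a submesh of $W_Q$. Discard the other paths.

Let $\rho_Q$ paths remain for $Q$. Then $\rho_Q\le|\partial Q|$ and $\sum_Q\rho_Q\ge b/\kappa$ for some $\kappa\lesssim1$.

*Step 4: the wiring.* Regard the paths as wires. In each submesh, shift the arriving wires, keeping their order, to the inputs of a reversal. This takes one column per wire, and the choice of $\varepsilon_0$ leaves enough room.

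Any two wires from $Q$ now cross once in $W_Q$ and once in $W_P$. Pair these two cells. If $\rho_Q=1$, pair instead a site on the wire in $W_Q$ with one in $W_P$. The result is a paired list with at least $\rho_Q^2/4$ pairs for each $Q$.

Call $Q$ served if $\rho_Q\ge|\partial Q|/(2\kappa)$. By Lemma 2, $O(\kappa^2)$ uses of the list, with a shuffle before and after, move the numbers of all served clusters in $\lesssim\Lambda$ iterations. The served clusters have total boundary size at least $b/(2\kappa)$. Repeating the construction $O(\kappa\log n)$ times on the unserved clusters finishes the batch. ∎

**Lemma 7.** *For all clusters $P$ of one level and all their children $S$, we can move $|\partial S|^2$ numbers between $W_S$ and $W_P$, in either direction, in $\lesssim\Lambda$ iterations.*

*Proof.* If $k_P<\theta^2\Delta$, only $\lesssim1$ numbers move inside $P$. Send them one at a time along single wires, in all such clusters in parallel.

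Now let $k_P\ge\theta^2\Delta$. A child with $|\partial S|\le k_P/\theta$ is small for $P$, and Lemma 6 applies.

For any other child $S$, descend from $S$ through the children given by Lemma 4(c). Stop at the first cluster $Q$ with $|\partial Q|\le|\partial S|/\theta$. It exists because $|\partial S|/\theta>\Delta$, while leaves have boundary size at most $\Delta$. The parent $R$ of $Q$ has $k_R\ge|\partial R|>|\partial S|/\theta$, so $|\partial Q|\gtrsim|\partial S|$. Since $|\partial S|\le\min\{k_S,k_P\}$, the cluster $Q$ is small for both $S$ and $P$. Pass the numbers through $W_Q$ by $\lesssim1$ applications of Lemma 6. ∎

### F. Convergence Time Analysis

It remains to compute on the hosts. The rows and columns of a mesh may be too long for this purpose. We use the short paths of Lemma 3 instead, because in a minor-free graph such paths must often meet. The latter principle is due to Biswal, Lee and Rao [23].

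**Lemma 8.** *In $\lesssim\Lambda$ iterations, all clusters $P$ of one level can each multiply two $k_P\times k_P$ matrices stored on their hosts. In the same time they can collect each row of a matrix at a single node, and store a row computed there.*

*Proof.* For each $P$, choose two independent uniform sites of $W_P$ and join them by the random path described after Lemma 3, with loops erased. This path has length $\lesssim\Lambda$. If $\mu_P(e)$ is the probability that it uses $e$, then (7) gives
$$\sum_Pw_P^2\,\mu_P(e)\lesssim\Lambda.\tag{8}$$

We first show that two independent such paths meet with probability at least $c_0=1/(2h^4)$. Subdivide each edge of $K_h$ twice. Assign independent uniform sites to the resulting vertices, and random connecting paths to the edges. Two edges with no common end receive independent paths.

Suppose that no two such paths meet. Then the unions of the paths at the $h$ original vertices are disjoint connected sets. The middle paths join these sets in pairs, and avoid each other and all the other sets. This is a $K_h$ minor, which is impossible. There are fewer than $2h^4$ pairs of edges, so the claim follows by a union bound.

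Let $p_v$ be the probability that the path contains $v$. By (8), $p_v\lesssim\Lambda/w_P^2$, and the length bound gives $\sum_vp_v\lesssim\Lambda$. Hence $c_0\le\sum_vp_v^2\lesssim\Lambda^2/w_P^2$, that is,
$$k_P\lesssim w_P\lesssim\Lambda.\tag{9}$$

Call a path good if an independent path meets it with probability at least $c_0/2$. A path is good with probability at least $c_0/2$. Draw $O_h(\log n)$ independent paths for each row index and for each column index. With probability at least $0.9$, in every cluster, each row has a good path that meets some path of each column.

Send row $i$ of the left factor to the starting sites of its paths, and then along those paths. Do the same for each column $j$ of the right factor. A node where the two meet computes entry $(i,j)$ of the product. It returns this entry along the row path to the starting site, from which the entry is sent to storage.

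By (7), the storage sites contribute load $\lesssim\Lambda$. A sampled path with starting site $z$ contributes $O(k_P)$ to each of its own edges, and $O(k_Pf_z(e))$ to each edge $e$ through (7). The contributions of different paths are independent, and each is $\lesssim\Lambda$ by (9). Their expected total on an edge is $\lesssim\Lambda$ by (8) and Lemma 3. By the Chernoff bound, all loads are $\lesssim\Lambda$ with probability at least $0.9$.

Fix a choice of paths for which both events hold. Each phase then takes $\lesssim\Lambda$ iterations. The last assertion uses only the transfers to and from the starting sites. ∎

*Proof of Theorem 2.* Algorithm 1 has $O(\log n)$ levels. On each level, a child $S$ exchanges $O(|\partial S|^2)$ numbers with its parent, which Lemma 7 covers. Sums and rearrangements of matrices are shuffles. Since $|F_P|\le k_P$, Lemma 8 covers the products in (3) and (4).

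To invert the $m\times m$ matrix $M_{CC}$ we use Krylov and Hankel matrices, as in [24]. Let $\Gamma$ have independent entries uniform in $[0,1]$, and put $N=\Gamma M_{CC}$. By repeated squaring, $O(\log n)$ products give the matrix $R$ with columns $N^je_1$ and the matrix $L$ with rows $e_1^TN^j$, for $0\le j<m$. If $\Phi=LNR$ is invertible, then
$$M_{CC}^{-1}=R\,\Phi^{-1}L\,\Gamma.$$

The matrix $\Phi$ is Hankel, so its first and last rows determine it. Multiplying each of these rows by a column of ones copies it to every row index. By Lemma 8, the node that collects row $i$ can then learn $\Phi$ and store row $i$ of $\Phi^{-1}$.

The determinant of $\Phi$ is a polynomial in $\Gamma$. It is nonzero when $N$ is the cyclic shift, which occurs for some real $\Gamma$. Hence $\Phi$ is invertible with probability one.

The total number of iterations is $\lesssim\Lambda$, and each leaf ends with $x_i^*$ and $H_{ii}$. Constants that succeed on one system also succeed on a neighborhood of it, where all messages are rational functions. This proves the upper bound in (2). The lower bound is Theorem 1. ∎

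## IV. Examples

**Acyclic graphs and grids.** On a tree, Lemma 2 gives $\Lambda\ge d$, and the algorithm of [1] gives $T=O(d)$. So $\Lambda=\Theta(d)$, and BP attains the optimal order. On a square grid, any permutation of tokens can be routed in $O(d)$ iterations. Thus $\Lambda=\Theta(d)$ and $T\lesssim d$, although the number of independent loops is of order $n$.

**Bounded treewidth.** Fix the treewidth $t$, and recursively remove balanced separators of at most $t+1$ nodes. Each resulting component $C$ has $b=O(\log n)$ outside neighbors. For generic $A$ the blocks of $H$ between $C$ and its complement have rank at most $b$, so those of $K$ have rank at most $b^2$. For any loop pair, $|I\cap C|$ and $|J\cap C|$ therefore differ by at most $b^2$.

Match $I$ to $J$ within components, from the smallest upward. A component has at most $\Delta(t+1)$ subcomponents, so it creates $\lesssim1$ new pairs. The components of one level are disjoint and connected. By [25], one pair in each of them can be joined simultaneously by paths with length and edge load $\lesssim d$. Hence $\Lambda\lesssim d$, and Theorem 2 gives $T\lesssim d$.

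**Loops that cause delay.** Let $\ell=r^2$ be a large power of two. Take a grid with $\gamma r$ rows and $\ell$ columns, and attach a complete binary tree whose leaves form the top row. This graph is planar, with $\Delta=4$, $n=\Theta(r^3)$, and diameter and treewidth $\Theta(r)$. A reversal at each end of the grid gives a loop pair of size $s=r(r-1)/2$.

Measure position by the column index, placing each tree node at the middle of its interval. The tokens must advance by at least $s\ell/2$ in total. In one iteration they advance by at most $s$ on grid edges and $\ell\log_2\ell$ on tree edges. Thus $T\ge\Lambda/2=\Omega(d^2/\log d)$.

For comparison, hang a balanced binary tree with $\Theta(r^3)$ nodes from a corner of an $r\times r$ grid. The size, diameter and treewidth have the same orders as before. Eliminating the tree by BP and applying Theorem 2 to the grid gives $T\lesssim d$. These three parameters therefore do not determine the finite convergence time.

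## V. Conclusion

The loop transport time bounds the finite convergence time from below on every connected network. On each network that excludes a fixed minor, it also bounds that time from above within a factor $(\Delta\log n)^{O(1)}$.

The upper bound assumes a known graph and exact real arithmetic. We have not bounded the cost of preparing the schedule, and we make no claim about numerical stability. It remains open whether the dependence on $\Delta$ can be removed, and whether (2) holds without an excluded minor.
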